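\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\hM}{\widehat{M}}
\newcommand{\hN}{\widehat{N}}
\newcommand{\hg}{\widehat{\gamma}}
\newcommand{\tx}{\widetilde{x}}
\newcommand{\te}{\widetilde{e}}
\newcommand{\tf}{\widetilde{f}}

\title{A Short Proof of a Corrected Mixed-Precision\\Error Bound for Matrix-Splitting Methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Lindquist, Appelhans, Jackson, and Derlaga recently gave two bounds on the forward error after one step of a matrix-splitting method whose matrices are stored inexactly.
We give a short proof of their theorem, with a necessary correction, that uses no formula or series for the perturbed inverse.
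The setting is theirs: standard floating-point arithmetic, a backward stable inner solve, and a storage error \(E_M\) in the splitting matrix \(M\) with \(\nm{M^{-1}E_M}_\infty\le 1/2\).
Their first bound is false as printed.
We prove it with three missing factors restored and show by example that none of them can be dropped.
Their second, approximate bound, for iterates of about the size of the solution and small round-off, is obtained with its original constants.
\end{abstract}

\noindent\textbf{Key words.} Mixed precision, stationary iterations, matrix splitting, rounding error analysis

\smallskip
\noindent\textbf{MSC codes.} 65F10, 65G50

\section{Introduction}

A splitting \(A=M+N\) turns the linear system \(Ax=b\) into the iteration
\[
	Mx_{i+1}=b-Nx_i .
\]
The cost of a step is usually dominated by reading \(M\) and \(N\) from memory, which makes low-precision storage attractive.
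Lindquist, Appelhans, Jackson, and Derlaga~\cite[Thm.~2.1]{lajd} estimate the effect on accuracy.
If the stored matrix \(\hM=M-E_M\) satisfies \(\nm{M^{-1}E_M}_\infty\le1/2\) and systems with \(\hM\) are solved stably, the factor \(\nm{M^{-1}N}_\infty\) in the usual error bound is multiplied by at most \(1+2\nm{M^{-1}E_M}_\infty\).
All other effects of storage and round-off are additive.

Their proof expands \(\hM^{-1}\) by the Woodbury formula, bounds a matrix expression containing \((I-M^{-1}E_M)^{-1}\), and rewrites both the computed step and the solution in fixed-point form.
We show that these steps can be omitted.
The computed step is already a linear equation for the error, and the triangle inequality applied to a single vector gives the convergence factor.

The first of the two bounds in \cite[Thm.~2.1]{lajd} cannot be proved exactly as printed, because three factors are missing from its additive terms.
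We restore them in Section~\ref{sec:theory} and show in Section~\ref{sec:examples} that each is needed.
The convergence factor and the second bound are unchanged.

\subsection{Related Work}

The original proof is the only one known to us, and it is the closest work to ours.
In particular, our error equation \eqref{eq:error} is \cite[(2.6)]{lajd} multiplied by \(\hM\), apart from a sign that does not affect norms.

Treating a computed step as an exact step with a defect is classical.
Higham and Knight~\cite{hk} base their componentwise analysis of stationary methods in a single working precision on it; see also \cite[Chap.~17]{higham}.
Bai and Rozlo\v{z}n\'{\i}k~\cite{br} extend this kind of analysis to inexact solves with \(M\).
More recently, Yamazaki and Szyld~\cite{ys} study low-precision stationary iterations inside iterative refinement, mainly in terms of the residual.

The two devices that we use are also standard.
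The inequality \(\nm{v-Fv}\ge(1-\nm{F})\nm{v}\) underlies the Banach perturbation lemma~\cite[Lemma~2.3.3]{gvl}.
Measuring a rounding error against the rounded result is a textbook variant of the floating-point model~\cite[Sec.~2.2]{higham}, which McCormick, Benzaken, and Tamstorf~\cite{mbt}, for example, apply to iterative refinement.
Our contribution is the shorter argument that these devices allow, together with the correction.

\section{Theoretical Analysis}
\label{sec:theory}

Throughout, \(\nm{\cdot}\) is the \(\infty\)-norm and \(\kappa(B)=\nm{B^{-1}}\nm{B}\).
The stored version of \(N\) is \(\hN\), the computed iterates are \(\tx_i\), and \(n_z\ge1\) bounds the number of nonzeros in each row of \(N\).

We first spell out the conventions that are implicit in \cite[(2.3)]{lajd}.
Storing \(N\) creates no new nonzeros.
The entries of \(b\), \(\hN\), and \(\tx_i\) are floating-point numbers.
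Operations are rounded to nearest, without overflow or underflow, with a unit round-off \(\epsilon_c<1/n_z\).
The right-hand side \(\tf_i\) of a step is obtained by computing the product \(s\approx\hN\tx_i\) and subtracting it from \(b\).
With \(\gamma_{n_z}=n_z\epsilon_c/(1-n_z\epsilon_c)\), the standard bounds for a matrix-vector product and for a single rounding~\cite[Secs.~3.5 and~2.2]{higham} are
\begin{align}
	s&=\hN\tx_i-p, & \nm{p}&\le\gamma_{n_z}\nm{\hN}\nm{\tx_i}, \label{eq:p}\\
	\tf_i&=b-s+q, & \nm{q}&\le\epsilon_c\min\{\nm{b-s},\nm{\tf_i}\}. \label{eq:q}
\end{align}
These are the only outside results that we use.

\begin{theorem}
\label{thm:main}
Let \((M+N)x=b\) with \(M\) nonsingular, and put \(\te_i=\tx_i-x\).
Suppose that the stored matrices \(\hM=M-E_M\) and \(\hN=N-E_N\) satisfy
\[
	\nm{E_M}\le\epsilon_M\nm{M},\qquad
	\nm{E_N}\le\epsilon_N\nm{N},\qquad
	\delta:=\nm{M^{-1}E_M}\le\tfrac12 .
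\]
Let \(\tf_i\) be computed as above, and let \((\hM+E_S)\tx_{i+1}=\tf_i\) with \(\nm{E_S}\le c_n\epsilon_c\nm{\hM}\).
Then \(\hM\) is nonsingular and
\begin{equation}
\label{eq:first}
\begin{aligned}
	\nm{\te_{i+1}}\le{}&(1+2\delta)\nm{M^{-1}N}\nm{\te_i}\\
	&+\nm{\hM^{-1}}\nm{N}\bigl((\epsilon_N+\hg)\nm{\tx_i}+\epsilon_c\nm{x}\bigr)\\
	&+(\epsilon_M+\epsilon_c)\,\mu\,\kappa(\hM)\nm{x}
	+c_n\epsilon_c\kappa(\hM)\nm{\tx_{i+1}},
\end{aligned}
\end{equation}
where \(\mu=\nm{M}/\nm{\hM}\) and \(\hg=(1+\epsilon_N)(1+1/n_z)\gamma_{n_z}\).
If in addition \(\nm{\tx_i},\nm{\tx_{i+1}}\le\theta\nm{x}\), \(\epsilon_N\le0.1\), and \(n_z\epsilon_c\le0.4\), then
\begin{equation}
\label{eq:second}
\begin{aligned}
	\nm{\te_{i+1}}\le{}&(1+2\delta)\nm{M^{-1}N}\nm{\te_i}\\
	&+C(\epsilon_N+2.1n_z\epsilon_c)\nm{\hM^{-1}}\nm{N}\nm{x}\\
	&+C(\epsilon_M+(c_n+1)\epsilon_c)\kappa(\hM)\nm{x},
\end{aligned}
\end{equation}
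where \(C=\max\{\mu,(1+\epsilon_c)\theta\}\).
\end{theorem}

\begin{proof}
The computed step is \((\hM+E_S)\tx_{i+1}=(M+N)x-\hN\tx_i+p+q\), that is,
\begin{equation}
\label{eq:error}
	\hM\te_{i+1}=-N\te_i+d,
	\qquad
	d=E_Mx+E_N\tx_i-E_S\tx_{i+1}+p+q .
\end{equation}
Every vector \(v\) satisfies \(\nm{M^{-1}\hM v}=\nm{v-M^{-1}E_Mv}\ge(1-\delta)\nm{v}\).
So \(\hM\) is nonsingular, and the choice \(v=\te_{i+1}-\hM^{-1}d\), for which \(\hM v=-N\te_i\), gives
\begin{equation}
\label{eq:step}
	\nm{\te_{i+1}}\le\frac{\nm{M^{-1}N}}{1-\delta}\nm{\te_i}+\nm{\hM^{-1}}\nm{d}.
\end{equation}
Here \(1/(1-\delta)\le1+2\delta\), and the hypotheses and \eqref{eq:p} give
\begin{equation}
\label{eq:d}
	\nm{d}\le\epsilon_M\nm{M}\nm{x}
	+\bigl(\epsilon_N+(1+\epsilon_N)\gamma_{n_z}\bigr)\nm{N}\nm{\tx_i}
	+c_n\epsilon_c\nm{\hM}\nm{\tx_{i+1}}+\nm{q}.
\end{equation}
The two choices in \eqref{eq:q} yield
\begin{align}
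	\nm{q}&\le\epsilon_c(\nm{M}+\nm{N})\nm{x}
	+\epsilon_c(1+\gamma_{n_z})(1+\epsilon_N)\nm{N}\nm{\tx_i}, \label{eq:q1}\\
	\nm{q}&\le\epsilon_c(1+c_n\epsilon_c)\nm{\hM}\nm{\tx_{i+1}}. \label{eq:q2}
\end{align}
Inserting \eqref{eq:q1} proves \eqref{eq:first}, since \(\epsilon_c(1+\gamma_{n_z})=\gamma_{n_z}/n_z\).
Under the additional hypotheses, inserting \eqref{eq:q2} proves \eqref{eq:second}, since \((1+\epsilon_N)\gamma_{n_z}\le2.1n_z\epsilon_c\) and \(c_n+1+c_n\epsilon_c\le(1+\epsilon_c)(c_n+1)\).
\end{proof}

We now compare this statement with \cite[Thm.~2.1]{lajd}.
That theorem also assumes \(\nm{M^{-1}N}<1\), which is not needed for a single step.
Its second bound is \eqref{eq:second} with \(\theta\) and \(C\) absorbed into the symbol \(\lesssim\).
To see that \(C\) may be absorbed, note that \(\nm{M}\le\nm{\hM}+\nm{E_M}\) and \(\nm{E_M}\le\min\{\delta,\epsilon_M\}\nm{M}\), so
\[
	\mu\le\min\{2,\,1+2\epsilon_M\}.
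\]
For \(\theta\ge1\), it follows that \(C\le\theta\min\{2,\,1+2\epsilon_M+\epsilon_c\}\).
Hence the second bound holds as printed, whether \(\lesssim\) is read as hiding a constant factor or as hiding terms of higher order.

The first bound in \cite{lajd} is \eqref{eq:first} without the factors \(\mu\), \(1+\epsilon_N\), and \(1+1/n_z\).
The factor \(\mu\) is lost where \(\nm{M}\) is replaced by \(\nm{\hM}\).
The factor \(1+\epsilon_N\) appears in the proof there but not in the statement.
The factor \(1+1/n_z\) is lost in the estimate
\[
	\nm{p+q}\le\epsilon_c\nm{b}+\gamma_{n_z}\nm{\hN}\nm{\tx_i}
\]
of \cite[(2.3)]{lajd}, which omits the contribution of \(s\) to the error of the subtraction.
Whenever this estimate does hold and also \(\nm{M}\le\nm{\hM}\) and \(\nm{\hN}\le\nm{N}\), using it to bound \(d\) in \eqref{eq:step} gives exactly the printed inequality.

The assumption on \(\nm{\tx_{i+1}}\) in the second bound is justified in \cite{lajd} by a separate argument.
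When the perturbed iteration contracts, the estimates above let us drop the assumptions on the iterates altogether.

\begin{corollary}
\label{cor:global}
Suppose that the hypotheses for \eqref{eq:first} hold at every step, and put
\begin{align*}
	\rho&=\nm{M^{-1}N}/(1-\delta), &
	\beta&=\bigl(\epsilon_N+(1+\epsilon_N)\gamma_{n_z}\bigr)\nm{\hM^{-1}}\nm{N},\\
	\alpha&=\epsilon_M\nm{\hM^{-1}}\nm{M}, &
	\sigma&=(c_n+1+c_n\epsilon_c)\epsilon_c\kappa(\hM).
\end{align*}
If \(\rho+\beta+\sigma<1\), then for all \(i\ge1\),
\[
	\nm{\te_i}\le\Bigl(\frac{\rho+\beta}{1-\sigma}\Bigr)^{i}\nm{\te_0}
	+\frac{\alpha+\beta+\sigma}{1-\rho-\beta-\sigma}\nm{x}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:step}, \eqref{eq:d}, and \eqref{eq:q2}, we have
\(\nm{\te_{i+1}}\le\rho\nm{\te_i}+\alpha\nm{x}+\beta\nm{\tx_i}+\sigma\nm{\tx_{i+1}}\).
Since \(\nm{\tx_j}\le\nm{x}+\nm{\te_j}\),
\[
	(1-\sigma)\nm{\te_{i+1}}\le(\rho+\beta)\nm{\te_i}+(\alpha+\beta+\sigma)\nm{x}.
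\]
Iterating and summing the geometric series gives the claim.
\end{proof}

\section{Counterexamples}
\label{sec:examples}

Two examples show that \eqref{eq:first} becomes false if any one of the three factors is removed.
They play no part in the proof of Theorem~\ref{thm:main}.
Both satisfy every hypothesis for the first bound of \cite[Thm.~2.1]{lajd} and use IEEE double precision with ties rounded to even, so \(\epsilon_c=u:=2^{-53}\).
In both, \(n_z=1\) and \(\hM\) is the identity.
The solve is therefore exact, and we take \(c_n=0\).

\subsection{Storage of \(M\)}

Let
\[
	M=\begin{pmatrix}5/4&0\\0&3/4\end{pmatrix},\qquad
	\hM=I,\qquad N=\hN=\tfrac14I,\qquad
	x=b=\tx_i=\begin{pmatrix}0\\1\end{pmatrix}.
\]
Then \(\delta=\nm{M^{-1}N}=1/3\), and we may take \(\epsilon_M=1/5\) and \(\epsilon_N=0\).
No rounding occurs and \(\tx_{i+1}=(0,3/4)^T\), so \(\te_i=0\) and \(\nm{\te_{i+1}}=1/4\).
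If \(\mu=5/4\) is replaced by \(1\), the right-hand side of \eqref{eq:first} is less than \(1/5+2u\), and the bound fails.
The same happens in \eqref{eq:second} with \(\theta=1\), so the symbol \(\lesssim\) in \cite{lajd} has to absorb \(\mu\).

\subsection{Computation of the right-hand side}

Consider the scalar problem
\[
	M=\hM=1,\qquad N=\tfrac12,\qquad \hN=\tfrac58,\qquad
	b=-3u,\qquad \tx_i=\tfrac85(1+3u),
\]
for which \(x=-2u\), \(\delta=\epsilon_M=0\), and \(\epsilon_N=1/4\).
The value \(\tx_i=2^{-50}(2^{53}+3)/5\) is a floating-point number because \(5\) divides \(2^{53}+3\).
The floating-point numbers in \([1,2)\) have the form \(1+2ku\), and ties go to even \(k\).
Thus \(\hN\tx_i=1+3u\) rounds to \(s=1+4u\), and \(b-s=-(1+7u)\) rounds to \(\tx_{i+1}=-(1+8u)\).
So \(p=q=-u\), and \eqref{eq:error} reads
\[
	-\te_{i+1}=N\te_i+\epsilon_NN\tx_i+2u,
\]
where all three terms on the right are positive.
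Hence \eqref{eq:first} is equivalent to \(2u\le\hg N\tx_i+3u^2\), that is, to
\[
	\hg\ge\frac54\cdot\frac{2u-3u^2}{1+3u}=2.5u-O(u^2).
\]
The value \(\hg=\frac54\cdot2\gamma_1\) in Theorem~\ref{thm:main} matches this requirement to first order in \(u\).
Removing the factor \(1+\epsilon_N\) or the factor \(1+1/n_z\) leaves \(2\gamma_1\) or \(\frac54\gamma_1\), respectively, and both are too small.

\section{Conclusions}

In standard floating-point arithmetic, with a backward stable solve and \(\nm{M^{-1}E_M}\le1/2\), both bounds of Lindquist et al.\ come from the single inequality \eqref{eq:step}.
The first bound needs three extra factors in its additive terms, none of which can be removed.
The second holds as printed under its additional hypotheses.
The correction leaves the convergence factor untouched, so it does not weaken the case made in \cite{lajd} for low-precision storage.

Finally, \eqref{eq:step} does not depend on how \(\tf_i\) is computed, provided that \(p+q\) denotes its total rounding error.
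A different order of summation or a different rounding mode therefore changes only the estimate of \(d\).

\end{document}
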